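# Spectral Minimax Bounds for Sparse Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the minimax prediction risk of a $k$-sparse generalized linear model from below using the tail sums of the design's spectrum. The bound holds for every design, provided the cumulant function has bounded second derivative. It supplies the logarithmic factor missing from the bounds of Lee and Courtade. For example, the risk is at least of order $k\log(er_1/k)$ whenever the von Neumann effective rank $r_1$ is at least $k$, and this fails for every Rényi effective rank of order below one.

In the Gaussian linear model with $d$ covariates, we construct a nearly matching design for every spectrum, after raising its leading eigenvalues in a way that at most doubles the trace. The gap is a factor $O(1+\min\{\log k,\log\log\log d\})$. For eigenvalues $i^{-\nu}$ no adjustment is needed, and there is a transition at $\nu=1$. We also find the optimal dependence of the Gaussian lower bound on the restricted condition number, which is logarithmic.

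## 1 Introduction

Let $X\in\mathbb R^n$ be drawn from the generalized linear model (GLM) with density

$$f(x;\theta)=\prod_{i=1}^n g(x_i)\exp\left(\frac{x_i(M\theta)_i-\Phi((M\theta)_i)}{s(\sigma)}\right).\tag{1}$$

The design $M\in\mathbb R^{n\times d}$, the cumulant function $\Phi:\mathbb R\to\mathbb R$ and the scale $s(\sigma)>0$ are known. For $1\le k\le d$, we study the sparse minimax prediction risk

$$R_k(M):=\inf_{\hat\theta}\sup_{\|\theta\|_0\le k}\mathbb E\|M\hat\theta-M\theta\|^2 .$$

Estimators need not be sparse, and we omit the customary factor $1/n$. We write $R_k^{\rm G}(M)$ for this risk in the Gaussian linear model $X=M\theta+Z$ with $Z\sim\mathcal N(0,I_n)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and logarithms are natural.

Every design of rank at least $k$ satisfies [1, 2]

$$k\lesssim R_k^{\rm G}(M)\lesssim k\log(ed/k),\tag{2}$$

and the upper bound holds regardless of rank. The logarithm is the price of not knowing the support. Classical lower bounds detect this price when all small sets of columns are well conditioned. Lee and Courtade [1] obtained spectral bounds that survive ill-conditioning, but these never exceed order $k$. This leaves a question: *how much of the logarithm can be certified from the spectrum?*

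### 1.1 Contributions

1. We give a lower bound that depends only on the normalized tail sums of the spectrum. It applies to every design and every GLM with bounded $\Phi''$, and it ranges over the whole interval in (2).

2. In the Gaussian model, we show that lower bounds on these tail sums, known up to a factor of two, certify at most a triple-logarithmic factor more. We do not determine whether this last factor is necessary.

3. We find the best possible bound, up to universal constants, in terms of each Rényi effective rank and in terms of the restricted condition number. For the latter we also obtain the exact Gaussian constant in an asymptotic regime.

## 2 Main Results and Discussion

**Assumption:** $\Phi''\le L$ on $\mathbb R$, for a constant $L>0$.

A *spectrum* is a vector $\Lambda=(\lambda_1\ge\dots\ge\lambda_d\ge0)$, and $\Lambda_M$ is the spectrum of $M^\top M$. Let $r$ be the number of nonzero entries of $\Lambda$. For $r>k$, put

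$$k_0:=\lfloor k/4\rfloor,\qquad T(m):=\sum_{i>m}\lambda_i,\qquad \tau_\Lambda(m):=\frac{T(m)}{T(k_0)},$$

and define

$$\Gamma_k(\Lambda):=k\cdot\max\left\{1,\ \max_{k\le m<r}\frac{\log(m/k)}{\log(e/\tau_\Lambda(m))}\right\}.\tag{3}$$

For $r\le k$, put $\Gamma_k(\Lambda):=r$. The quantity (3) measures how slowly the spectrum decays: $\Gamma_k/k$ is the least $\Delta\ge1$ such that

$$T(m)\le e\,T(k_0)\,(k/m)^{1/\Delta}\qquad\text{for all }m\ge k.\tag{4}$$

**Theorem 1.** *For every GLM (1) with $\Phi''\le L$ and every design $M$,*

$$R_k(M)\gtrsim\frac{s(\sigma)}{L}\,\Gamma_k(\Lambda_M).$$

Our main construction limits how far this can be improved. Set

$$\omega:=1+\min\{\log k,\ \log\log\log(16d/k)\}.$$

**Theorem 2.** *Fix $k$ and a spectrum $\Lambda\in\mathbb R^d$ with $r>k$. There is an integer $N\lesssim\omega e^{\omega}\Gamma_k(\Lambda)$ with the following property. Form $\Lambda'$ by replacing $\lambda_i$ with $\max\{\lambda_i,T(k_0)/N\}$ for $i\le\min(N,d)$. Then some $M\in\mathbb R^{d\times d}$ satisfies*

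$$\Lambda_M=\Lambda'\qquad\text{and}\qquad R_k^{\rm G}(M)\lesssim\omega\,\Gamma_k(\Lambda).$$

*Consequently,*

$$\Gamma_k(\Lambda)\lesssim\inf\left\{R_k^{\rm G}(M):\ \tau_{\Lambda_M}(m)\ge\tfrac12\tau_\Lambda(m)\text{ for all }m\ge k\right\}\lesssim\omega\,\Gamma_k(\Lambda).\tag{5}$$

For bounded $k$, the two sides of (5) agree up to constants, however large $d$ is.

**Remark 3.** Theorem 2 would be false with $\Lambda'=\Lambda$. Suppose $2k$ eigenvalues equal $(d/k)^{5/4}$, the rest equal one, and $d/k$ is large. Then $\Gamma_k\le4k$, yet every design with this spectrum has $R_k^{\rm G}\gtrsim k\log(d/k)$; see Section 4.5. Our optimality claim is therefore (5), and not optimality for each exact spectrum.

The bounds of [1] involve the ratio $\|\Lambda\|_1^2/\|\Lambda\|_2^2$. This is the case $\alpha=2$ of the Rényi effective rank

$$r_\alpha(M):=\Big(\sum_i p_i^\alpha\Big)^{1/(1-\alpha)},\qquad p_i:=\lambda_i/T(0).$$

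The limiting cases are the rank $r_0$, the von Neumann effective rank $r_1=\exp(-\sum_i p_i\log p_i)$, and the stable rank $r_\infty=1/p_1$.

**Corollary 4.** *Let $\alpha\in[0,\infty]$ and $\varrho\ge k$. If $\Phi''\le L$ and $r_\alpha(M)\ge\varrho$, then*

$$R_k(M)\gtrsim\frac{s(\sigma)}L\,k\min\left\{\log\frac{e\varrho}{k},\ \frac1{(1-\alpha)_+}\right\},$$

*where $1/0=\infty$. For each $k,\alpha,\varrho$, this order is attained in the Gaussian model by a design of suitable dimensions with $r_\alpha(M)\ge\varrho$.*

Thus $\alpha=1$ is exactly the threshold at which an effective rank can replace the dimension in the classical rate.

The method also applies to restricted eigenvalues. Let $\phi_-(M)$ and $\phi_+(M)$ be the minimum and maximum of $\|M\theta\|^2$ over $2k$-sparse unit vectors, and let $\kappa(M):=\phi_+(M)/\phi_-(M)$.

**Theorem 5.** *Let $2k\le d$ and $1\le\kappa<\infty$. If $\Phi''\le L$ and $\kappa(M)\le\kappa$, then*

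$$R_k(M)\gtrsim\frac{s(\sigma)}L\left(k+\frac{k\log(ed/k)}{\log(e\kappa)}\right).$$

*For each $k,d,\kappa$, some such design attains this order in the Gaussian model. If $\kappa\to\infty$ and $\log\kappa=o(\log(d/k))$, then*

$$\inf_{\kappa(M)\le\kappa}R_k^{\rm G}(M)=(2+o(1))\,\frac{k\log(d/k)}{\log\kappa}.$$

*Here designs have $d$ columns and any number of rows.*

### 2.1 Related Work

Corollary 4 of Lee and Courtade [1] bounds $R_k(M)$ below by a constant times $(s(\sigma)/L)\max_Q\Gamma(Q)$. The maximum is over submatrices with at most $k$ columns, and their spectral functional satisfies $\Gamma(Q)\le\operatorname{rank}Q$. Theorem 1 therefore implies their $L_2$ bound, and can exceed it by a factor of order $\log(d/k)$.

The standard bound containing a logarithm is

$$R_k^{\rm G}(M)\gtrsim\frac{k\log(ed/k)}{\kappa(M)}.\tag{6}$$

See Raskutti, Wainwright and Yu [3] and Abramovich and Grinshtein [4], and [5] for GLMs. Verzelen [6] observed that its dependence on the design is not sharp. In [4], the rate (6) is attained under further conditions, including a bound on $\|\theta\|_\infty$. Theorem 5 shows that with unrestricted amplitudes, (6) never has the right order as $\kappa(M)\to\infty$.

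Local metric entropy characterizes minimax rates under general star-shaped constraints [7, 8], but one must still evaluate it for a given design. Lemma 7 below is a mutual-information form of the classical passage from global to local entropy, as used by Yang and Barron [9].

On the geometric side, column selection theorems such as Vershynin's [10] give a well-conditioned submatrix, after column normalization, of size proportional to the stable rank. Together with (6), they yield the Gaussian case $\alpha=\infty$ of Corollary 4. Naor and Youssef [11] use spectral tail sums and the entropic rank $r_1$ in restricted invertibility. Their invertibility guarantee deteriorates polynomially as the tail shrinks, whereas (3) deteriorates logarithmically.

Table 1: Orders of magnitude for $4\le k\le\sqrt d$ and $t\ge1$. The sparse bound of [1] is at most of order $k$ in every row.

| Spectrum | $r_2$ | $\Gamma_k$ |
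|---|---|---|
| $(1,\dots,1,0)$ | $d$ | $k\log d$ |
| $(t,1,\dots,1)$ | $(t+d)^2/(t^2+d)$ | $k\log d$ |
| $\lambda_i=1/i$ | $\log^2d$ | $k\log d$ |
| $\lambda_i=1/i^2$ | $1$ | $k$ |

### 2.2 Application to Power-Law Spectra

For power laws, the construction realizes the spectrum without any adjustment.

**Corollary 6.** *Let $\lambda_i=i^{-\nu}$ for $1\le i\le d$.*

1. *If $0\le\nu\le1$ and $\Phi''\le L$, every design with this spectrum has $R_k(M)\gtrsim(s(\sigma)/L)\,k\log(ed/k)$.*
2. *If $\nu>1$, then for each $k$ some $d\times d$ design with this spectrum has $R_k^{\rm G}(M)\le C_\nu\,k\omega$, where $C_\nu$ depends only on $\nu$.*

For $\nu\le1$, the eigenvalues alone force the worst possible Gaussian rate. For $\nu>1$, they permit a risk of $O_\nu(k\log 2k)$, independently of $d$.

## 3 Proofs of Main Theorems

### 3.1 Preliminaries

We use four lemmas, proved in Section 4.1. Let $\mathcal C:=\{M\theta:\|\theta\|_0\le k\}$. The first lemma uses the scale invariance of $\mathcal C$ to turn an estimator into a low-information description of the signal.

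**Lemma 7.** *Let $R>LR_k(M)/s(\sigma)$. Let $\mu$ be a random element of $\mathcal C$ with $\mathbb E\|\mu\|^2\le v$, and let $0<\delta<v$. There is a channel $\mu\mapsto\hat\mu$ such that*

$$\mathbb E\|\mu-\hat\mu\|^2\le\delta,\qquad I(\mu;\hat\mu)\le\frac{\beta R}{2}\log\frac{ev}{\delta},$$

*with $\beta=e$. In the Gaussian model one may take $\beta=1$.*

**Lemma 8.** *Let $x_1,\dots,x_k$ be i.i.d. symmetric random unit vectors with $\mathbb E x_1x_1^\top\preceq I/m$, where $m\ge k$. Put $w=\sum_t x_t$. If $\mathbb E\|w-\hat w\|^2\le\epsilon^2k$ with $0<\epsilon\le1$, then*

$$I(x_1,\dots,x_k;\hat w)\ge(1-10\epsilon)\,k\log(m/k)-5k.$$

The remaining two lemmas serve the upper bounds.

**Lemma 9.** *Let $\mathcal F$ be a family of at most $e^D$ subspaces, each of dimension at most $D$, where $D\ge1$. Suppose that every $y=M\theta$ with $\|\theta\|_0\le2k$ lies within distance $\|y\|/2$ of a member of $\mathcal F$. Then, for every invertible $Q$,*

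$$R_k^{\rm G}(QM)\lesssim\|Q\|^2\|Q^{-1}\|^2D.$$

**Lemma 10.** *There is a universal $C_0\ge1$ with the following property. Let $q\ge4$ and $1\le\ell\le m$ be integers, and let $h\ge\max\{q,\log(em/\ell)\}$. Let $G$ have $q\ell$ rows, at most $m$ columns, and independent $\mathcal N(0,1/(q\ell))$ entries. With probability at least $3/4$,*

$$e^{-C_0h/q}\|\xi\|\le\|(G\xi)_{E^c}\|\le\|G\xi\|\le e^{C_0h/q}\|\xi\|$$

*for all $\ell$-sparse $\xi$ and all sets $E$ of at most $\ell$ rows.*

### 3.2 Proof of Theorem 1

Fix $R>LR_k(M)/s(\sigma)$, and assume $M\ne0$. First let $\mu$ be standard Gaussian on the span of $j=\min(k,r)$ independent columns. Distortion $\delta$ requires information at least $(j/2)\log(j/\delta)$. Letting $\delta\to0$ in Lemma 7 gives

$$R\ge\min(k,r)/e.\tag{7}$$

Now suppose $r>k$, and fix $k\le m<r$.

**Removing the leading eigenvalues.** Guruswami and Sinop [12, Theorem 1.1] show that, for $1\le a\le b$, some $b$ columns of $M$ span a space whose orthogonal complement has a projector $\Pi$ satisfying

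$$\|\Pi M\|_F^2\le\frac{b+1}{b+1-a}\,T(a).$$

Take $a=k_0$ and $b=2k_0$, with $\Pi=I$ if $k_0=0$. Put

$$A=\Pi M,\qquad k'=k-2k_0,\qquad m'=m-2k_0.$$

Then $\|A\|_F^2\le2T(k_0)$, $k'\ge k/2$ and $m'/k'\ge m/k$. Every combination of $k'$ columns of $A$ lies in $\mathcal C$. By interlacing, the eigenvalues of $A^\top A$ with index above $m'$ sum to at least $T(m)$.

**The prior.** Let $H$ be a symmetric contraction commuting with $AA^\top$, chosen so that $HAA^\top H$ has the eigenvalues of $AA^\top$ truncated at $T(m)/m'$. Then

$$F:=\|HA\|_F^2\ge T(m).$$

Indeed, either the first $m'$ eigenvalues all reach the truncation level, or none of the later ones is truncated.

Let $a_j$ denote the columns of $A$. Draw $j$ with probability $\|Ha_j\|^2/F$, and put $y=\pm a_j/\|Ha_j\|$ with a uniform sign. Then $x=Hy$ is a unit vector, and

$$\mathbb E yy^\top\preceq AA^\top/T(m),\qquad \mathbb E xx^\top\preceq I/m'.\tag{8}$$

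Let $\mu$ be the sum of $k'$ independent copies of $y$. It lies in $\mathcal C$ and satisfies $\mathbb E\|\mu\|^2\le2k'/\tau_\Lambda(m)$.

**Comparing information.** Apply Lemma 7 with $\delta=k'/400$. Apply Lemma 8 to $w=H\mu$ and $\hat w=H\hat\mu$, with parameters $k',m'$ and $\epsilon=1/20$. By data processing,

$$\frac{k'}2\log\frac mk-5k'\le\frac{eR}2\log\frac{800e}{\tau_\Lambda(m)}.$$

By (7), the term $5k'$ can be absorbed into the right side. Hence $k\log(m/k)\lesssim R\log(e/\tau_\Lambda(m))$, which proves the theorem. $\square$

### 3.3 Proof of Theorem 2

Let $K$ be the least power of two with $K\ge2k$. Given $\Delta\ge1$, set

$$B=\lceil\log_2\log(16d/k)\rceil,\qquad P=\lceil\log_2\min(K,B)\rceil,$$

$$q=\lceil200C_0\Delta P\rceil,\qquad N=14\cdot2^PKq.$$

We have $1\le P\lesssim\omega$, $2^P\le K$ and $N\lesssim\omega e^\omega k\Delta$. Put $\lambda_N=0$ if $N>d$.

**Proposition 11.** *Suppose a spectrum $\Lambda\in\mathbb R^d$ satisfies*

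$$T(m)\le eN\lambda_N(k/m)^{1/\Delta}\qquad\text{for all }m\ge\max\{N,ke^{\Delta P}\}.\tag{9}$$

*Then some $M\in\mathbb R^{d\times d}$ has $\Lambda_M=\Lambda$ and $R_k^{\rm G}(M)\lesssim k\Delta P$.*

To deduce Theorem 2, take $\Delta=\Gamma_k(\Lambda)/k$. The spectra $\Lambda$ and $\Lambda'$ agree beyond index $N$, and $N\lambda'_N\ge T(k_0)$ when $N\le d$. Thus (4) implies (9) for $\Lambda'$, and the proposition supplies the design. Passing to $\Lambda'$ decreases no tail sum and at most doubles $T(k_0)$, which gives the upper bound in (5). The lower bound follows from Theorem 1.

*Proof of Proposition 11.* We start from a diagonal design and place a random sketch of the later columns in the first $N$ rows. On sparse vectors, the sketch will dominate the diagonal part of those columns. It has several resolutions, so that a block of columns containing few nonzero coefficients has only a few significant rows.

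Let $C_1$ be a sufficiently large universal constant. For $b\ge0$, put

$$\rho_b=\exp(C_12^b),\qquad m_b=\lceil k\rho_b^{100\Delta P}\rceil.$$

Then $\lfloor m_0/2\rfloor\ge\max\{N,ke^{\Delta P}\}$, $\log(m_0/k)\lesssim\Delta P$ and $m_B\ge d$.

If $r\le m_0$, a diagonal design suffices by (2). Otherwise we construct an $r\times r$ design and pad it with zeros. Write $\Lambda$ also for $\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Split the indices above $m_0$ into blocks

$$J_b=\{j\le r:m_{b-1}<j\le m_b\},\qquad 1\le b\le B,$$

and let $\Lambda_b$ be the corresponding diagonal submatrices.

**Step 1: a sketch for one block.** Since $\rho_{b-1}=\rho_b^{1/2}$, hypothesis (9) gives

$$T(\lfloor m_{b-1}/2\rfloor)\le t_b:=3eN\lambda_N\rho_b^{-50P}.$$

Hence $\operatorname{Tr}\Lambda_b\le t_b$. Monotonicity of the eigenvalues gives $\|\Lambda_b\|\le t_b/N$.

For $0\le p\le P$, let $\ell_p=K2^{p-P}$. Draw a $q\ell_p\times|J_b|$ matrix $G_{b,p}$ as in Lemma 10, with $m=m_b$ and $h=200\Delta P\log\rho_b$. The hypotheses of that lemma hold, and $e^{C_0h/q}\le\rho_b$.

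For a standard Gaussian matrix $G$ with $u$ rows and a fixed matrix $D$, one has $\mathbb E\|GD\|\le\sqrt u\|D\|+\|D\|_F$ [13, Proposition 10.1]. Therefore

$$\mathbb E\|G_{b,p}\Lambda_b^{1/2}\|\le2\sqrt{t_b/(q\ell_0)}.$$

By Markov's inequality, we can fix $G_{b,p}$ so that this norm is at most $4\sqrt{t_b/(q\ell_0)}$ and the conclusion of Lemma 10 holds.

Let $A_b$ be the vertical stack of the matrices $\rho_b^{3(P+1-p)}G_{b,p}$, for $0\le p\le P$. We call these its *levels*. Using $N/(q\ell_0)=14\cdot4^P$, we obtain

$$\|A_b\Lambda_b^{1/2}\|\le8\rho_b^{6P}\sqrt{t_b/(q\ell_0)}\le\rho_b^{-10P}\sqrt{\lambda_N}.\tag{10}$$

Suppose $\xi$ is $\ell_p$-sparse. Write $A_b\xi=z+z'$, where $z$ consists of levels $0,\dots,p$ and $z'$ of the remaining levels. For every set $E$ of at most $\ell_p$ rows,

$$\|\xi\|+\|z'\|\le2\rho_b^{3(P-p)+1}\|\xi\|\le2\rho_b^{-1}\|z_{E^c}\|.\tag{11}$$

The first inequality sums the upper bounds of Lemma 10 over the later levels. The second uses its lower bound at level $p$.

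**Step 2: placing the sketches.** Pad each $A_b$ with zero rows so that it consists of $2K$ *bundles* of $q$ rows. Give each block $b\le2^P$ its own $2Kq$ rows among the first $N$, and let $\Psi_b$ be the corresponding coordinate embedding. Call these blocks *private*.

If there are further blocks, then $2^P=K$. These blocks are *shared*. Number the bundles of shared block $b$ by $i=2K(b-1)+1,\dots,2Kb$. For a vector $z$ with bundles $z^{(i)}\in\mathbb R^q$, define

$$Vz=\Big(\sum_i i^{-t}z^{(i)}\Big)_{t=0}^{6K-1}.$$

Write $2K$ copies of $Vz$ in the remaining $12K^2q$ rows among the first $N$. Let $\Psi_b$ be the restriction of this map to block $b$, so that $\|\Psi_b\|\le5K^{3/2}$.

Suppose $z$ has at most $6K$ nonzero bundles, one of which is $i$. Consider the polynomial $\prod_j(x-1/j)$, where $j$ runs over the other nonzero bundles. Its coefficients have $\ell_1$ norm at most $2^{6K}$, and its absolute value at $1/i$ is at least $(2i^2)^{-6K}$. Combining the components of $Vz$ with these coefficients gives $\|z^{(i)}\|\le(2i)^{12K}\|Vz\|$. Shared blocks have $b>K$, so the part $z_b$ of $z$ in such a block satisfies

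$$\|z_b\|\le e^{Cb^2}\|Vz\|,\tag{12}$$

where $C$ does not depend on $C_1$.

**Step 3: the spectrum.** Let $A$ be the $r\times r$ matrix that equals $\Psi_bA_b$ on the columns $J_b$ and is zero on the first $m_0$ columns. Put

$$M_0=(I+A)\Lambda^{1/2}=\Lambda^{1/2}(I+W),\qquad W=\Lambda^{-1/2}A\Lambda^{1/2}.$$

Only the first $N$ rows of $A$ are nonzero. By (10),

$$\|W\|\le\sum_b5\cdot2^{3P/2}\rho_b^{-10P}\le\tfrac12.$$

The $i$-th singular value of $M_0$ therefore lies between $\frac12\sqrt{\lambda_i}$ and $\frac32\sqrt{\lambda_i}$. Rescaling its left singular directions gives $M=QM_0$ with spectrum exactly $\Lambda$ and $\|Q\|\|Q^{-1}\|\le3$.

**Step 4: the risk.** We verify Lemma 9 for $M_0$. Diagonal scaling preserves sparsity, so consider $y=(I+A)\xi$, where $\xi$ has support $S$ of size at most $K$. Let $\xi_0$ be its part on the first $m_0$ coordinates and $\xi_b$ its part on $J_b$.

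Let $k_b$ count the elements of $S$ lying in $J_b$ or among the private rows of block $b$. Then $\sum_bk_b\le K$. For each block with $k_b>0$, let $p(b)$ be the least $p$ with $\ell_p\ge k_b$, and split $A_b\xi_b=z_b+z_b'$ at this level. For the other blocks, put $z_b=z_b'=0$.

At most $\min(K,B)\le2^P$ blocks have $k_b>0$. The retained levels therefore contain at most

$$\sum_{b:k_b>0}2\ell_{p(b)}\le\sum_{b:k_b>0}(4k_b+2\ell_0)\le6K$$

bundles in total.

The vector $y_0=\xi_0+\sum_b\Psi_bz_b$ lies in the sum of three spaces:

- the coordinate space on $S\cap\{1,\dots,m_0\}$;
- the coordinate space of the retained private levels;
- if there are shared blocks, the $6Kq$-dimensional space of vectors on the shared rows whose $2K$ copies agree.

This sum has dimension at most $K+12Kq$. It is determined by $S\cap\{1,\dots,m_0\}$ and $(k_b)_{b\le2^P}$, so there are at most $(em_0/K)^K4^K$ possibilities. Both the dimension and the logarithm of this count are $O(k\Delta P)$.

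It remains to bound

$$y-y_0=\sum_{b\ge1}(\xi_b+\Psi_bz_b').$$

For a private block, $y$ agrees with $\Psi_bz_b$ on its retained rows outside $S$. By (11), the private blocks together contribute at most $2\sum_b\rho_b^{-1}\|y\|\le\|y\|/4$.

For the shared blocks, let $z=(z_b)_{b>K}$. By (11) and (12),

$$\sum_{b>K}\big(\|\xi_b\|+\|\Psi_bz_b'\|\big)\le\sum_{b>K}10b^{3/2}e^{Cb^2}\rho_b^{-1}\|Vz\|\le\tfrac1{10}\|Vz\|.$$

At least one of the $2K$ copies has no row in $S$. On that copy, $y$ differs from $Vz$ by at most $\|Vz\|/10$, so $\|y\|\ge\frac9{10}\|Vz\|$. The shared blocks thus contribute at most $\|y\|/9$.

Altogether $\|y-y_0\|\le\|y\|/2$, and Lemma 9 completes the proof. $\square$

## Broader Impact

This work is theoretical. The lower bound can be computed from one singular value decomposition, so it gives a benchmark for sparse prediction without verifying restricted eigenvalue conditions. We make no claim that the estimators used in the upper bounds are computationally efficient.

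## 4 Appendix

### 4.1 Proofs of Lemmas 7–10

*Proof of Lemma 7.* Let $P_\eta$ be the law (1) with natural parameter vector $\eta$. Taylor's theorem gives

$$D_{\rm KL}(P_\eta\|P_{\eta'})\le\frac{L}{2s(\sigma)}\|\eta-\eta'\|^2.$$

Choose an estimator $\hat\theta$ with worst-case risk at most $Rs(\sigma)/L$, and put $t_i^2=Rs(\sigma)e^i/(Lv)$. Given $\mu$, draw independent observations $X^{(i)}\sim P_{t_i\mu}$. Set $\hat\mu_0=0$ and $\hat\mu_i=M\hat\theta(X^{(i)})/t_i$. Since $t_i\mu\in\mathcal C$, we have $\mathbb E\|\mu-\hat\mu_i\|^2\le ve^{-i}$.

Conditional mutual information is at most the expected divergence from any law determined by the conditioning variables. Hence

$$I(\mu;X^{(i)}\mid X^{(1)},\dots,X^{(i-1)})\le\mathbb E D_{\rm KL}(P_{t_i\mu}\|P_{t_i\hat\mu_{i-1}})\le\frac{eR}2.$$

Stop at $i=\lceil\log(v/\delta)\rceil$ and apply the chain rule.

In the Gaussian model, scale to unit variance and let $Y_\gamma=\sqrt\gamma\mu+Z$. The Bayes risk for estimating $\mu$ satisfies $\operatorname{mmse}(\gamma)\le\min(v,R/\gamma)$. The identity $I(\mu;Y_\gamma)=\frac12\int_0^\gamma\operatorname{mmse}(u)\,du$ of [14] gives the claim for $\hat\mu=\mathbb E[\mu\mid Y_{R/\delta}]$. $\square$

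*Proof of Lemma 8.* Let $U=\sup_{\|z\|\le1}\sum_t|\langle x_t,z\rangle|$. Apply symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12], each at the cost of a factor two. With independent signs $\varepsilon_t$, this gives

$$(\mathbb EU^2)^{1/2}\le\frac k{\sqrt m}+4\Big(\mathbb E\Big\|\sum_t\varepsilon_tx_t\Big\|^2\Big)^{1/2}\le5\sqrt k.$$

By Cauchy–Schwarz, $\sum_t\mathbb E|\langle x_t,w-\hat w\rangle|\le5\epsilon k$. Also $\mathbb E\langle x_t,w-x_t\rangle^2\le k/m$. By Markov's inequality, the probabilities $\pi_t=\Pr\{\langle x_t,\hat w\rangle\ge1/2\}$ satisfy

$$\sum_t\pi_t\ge k\big(1-10\epsilon-2\sqrt{k/m}\big).$$

Under the product of the marginal laws of $x_t$ and $\hat w$, the same event has probability at most $4\mathbb E\|\hat w\|^2/m\le16k/m$. Data processing for this event gives

$$I(x_t;\hat w)\ge\pi_t\log(m/k)-\log32.$$

Independence gives $I(x_1,\dots,x_k;\hat w)\ge\sum_tI(x_t;\hat w)$. Finally, $2\sqrt{k/m}\log(m/k)+\log32\le4/e+\log32<5$. $\square$

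*Proof of Lemma 9.* Define the seminorm $\|y\|_*=\max_{F\in\mathcal F}\|\Pi_Fy\|$, where $\Pi_F$ is the orthogonal projector onto $F$. The hypothesis implies $\|M\theta\|\le2\|M\theta\|_*$ for $2k$-sparse $\theta$.

Let $\hat\theta$ minimize $\|Q^{-1}X-M\theta'\|_*$ over $k$-sparse $\theta'$. Then $\|M(\hat\theta-\theta)\|\le4\|Q^{-1}Z\|_*$. Gaussian concentration and a union bound give $\mathbb E\|Q^{-1}Z\|_*^2\lesssim\|Q^{-1}\|^2D$. $\square$

*Proof of Lemma 10.* We may assume there are exactly $m$ columns and that $|E|=\ell$. Put $u=q\ell$. There are at most $e^{\ell h}$ supports. Gaussian norm concentration and a union bound show that, with probability at least $7/8$, all $\ell$-column submatrices have norm at most $b=C\sqrt{h/q}$.

For $0<\epsilon<1$, take an $\epsilon/b$-net of the unit sphere on each support, of size at most $(3b/\epsilon)^\ell$. For a fixed net point $z$ and fixed $E$,

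$$\Pr\{\|(Gz)_{E^c}\|\le2\epsilon\}\le(C\epsilon)^{u-\ell}.$$

Since $u\ge4\ell$, the union of these events has probability at most

$$e^{\ell h}2^u(3b/\epsilon)^\ell(C\epsilon)^{u-\ell}\le\big(C'e^{h/q}b\sqrt\epsilon\big)^u.$$

For $\epsilon=e^{-C_0h/q}$ and large $C_0$, this is at most $1/8$, and also $b\le e^{C_0h/q}$. Approximating by net points finishes the proof. $\square$

### 4.2 Proof of Theorem 5

**Lower bounds.** Scale $M$ so that $\phi_-(M)=1$. Let $x_1,\dots,x_k$ be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. Put $w=\sum_tx_t$ and $\mu=Mw$.

Apply Lemma 7 with $v=k\kappa$ and $\delta=\epsilon^2k/4$. Let $\hat w$ be a $k$-sparse minimizer of $\|M\hat w-\hat\mu\|$, so that $\|\hat w-w\|\le2\|\hat\mu-\mu\|$. Lemma 8 gives

$$(1-10\epsilon)k\log(d/k)-5k\le\frac{\beta R}2\log\frac{4e\kappa}{\epsilon^2}.$$

Taking $\epsilon=1/20$ and using (7) proves the nonasymptotic bound. For the asymptotic bound, use $\beta=1$ and let $\epsilon\to0$ after taking the limit.

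**Attaining the order.** Put $h=\log(ed/k)$. For an integer $4\le q\le h$, fix $G$ with $d$ columns satisfying Lemma 10 with $\ell=2k$, and set

$$M=\begin{pmatrix}2e^{C_0h/q}G\\ I_d\end{pmatrix}.$$

Lemma 9 applies with the single subspace spanned by the first $2kq$ coordinates. Thus, for a universal $C_2\ge2$,

$$M^\top M\succeq I,\qquad \phi_+(M)\le e^{C_2h/q},\qquad R_k^{\rm G}(M)\lesssim kq.\tag{13}$$

Choose $q=\max\{4,\lceil C_2h/\log\kappa\rceil\}$. If $\kappa=1$ or this choice exceeds $h$, then $h$ or $\kappa$ is bounded by a universal constant, and $I_d$ suffices.

**Attaining the constant.** Fix $\epsilon\in(0,1)$ and put

$$a=\log\kappa,\qquad u=\lceil(2+\epsilon)kh/a\rceil,\qquad J=\lceil4/\epsilon\rceil.$$

Note that $u/k\to\infty$. Let $A\in\mathbb R^{u\times d}$ have independent $\mathcal N(0,\kappa/(a^2u))$ entries, and let $M$ be the stack of $A$ and $I_d$. Gaussian norm concentration gives $\phi_+(M)\le1+C\kappa/a\le\kappa$ with probability tending to one.

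Call a sequence of unit vectors $v_1,\dots,v_J$ *bad* if:

- there are $k$-sets $S_0,\dots,S_J$ such that $v_i$ is supported on $S_0\cup S_i$;
- $\|Av_i\|\le a$ for every $i$;
- each $v_i$ is at distance at least $1/a$ from the span of its predecessors.

We claim that, with probability tending to one, no bad sequence exists. Round a bad sequence to $1/\kappa$-nets of the unit spheres on its supports. The rounded vectors have images of norm at most $2a$. They span a parallelepiped of volume at least $a^{-J}-J/\kappa\ge a^{-J}/2$.

For a fixed tuple with this volume, bound the joint Gaussian density of its images by its maximum. The probability that all the images have norm at most $2a$ is then at most

$$(2a^J)^u(4ea^4/\kappa)^{uJ/2}\le e^{-(1+\epsilon/2-o(1))Jkh}.$$

The number of rounded tuples is at most $e^{(J+1)kh}(3\kappa)^{2kJ}=e^{(J+1+o(1))kh}$. Since $J\epsilon/2\ge2$, the claim follows. Fix $A$ with $\phi_+(M)\le\kappa$ and no bad sequence.

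Let the true parameter be supported on a $k$-set $S_0$. Call $v$ *admissible* if it has at most $k$ nonzero coordinates outside $S_0$. Greedy selection gives a space $F$, spanned by fewer than $J$ admissible vectors, such that every admissible unit vector satisfies $\|Av\|>a$ or $\operatorname{dist}(v,F)<1/a$.

Split $X=(X_1,X_2)$ and $Z=(Z_1,Z_2)$ according to the two blocks of $M$. Let $\zeta_0$ be the largest Euclidean norm of $(J+1)k$ coordinates of $Z_2$, and put $\zeta=\|\Pi_FZ_2\|+\zeta_0/a$. For admissible $v$, both $v$ and $v-\Pi_Fv$ are $(J+1)k$-sparse. The dichotomy above therefore gives

$$|\langle Z_2,v\rangle|\le\zeta\|Mv\|,\qquad \mathbb E\zeta^2\lesssim J+Jkh/a^2=o(u),$$

uniformly in $S_0$.

For $0<\eta<1$, let $\tilde\theta$ minimize $\eta\|X_1-A\theta'\|^2+\|X_2-\theta'\|^2$ over $k$-sparse $\theta'$. The error $v=\tilde\theta-\theta$ is admissible. Comparing the objective at $\tilde\theta$ and $\theta$ gives

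$$\sqrt{\eta\|Av\|^2+\|v\|^2}\le2\sqrt\eta\|Z_1\|+2\zeta/\sqrt\eta.$$

If $\eta\to0$ slowly enough, then $\mathbb E\|v\|^2=o(u)$. Thus $(X_1,\tilde\theta)$ estimates $M\theta$ with risk $u+o(u)$. Projecting it onto the range of $M$ gives an estimate of the form $M\hat\theta$ without increasing the loss. Finally, let $\epsilon\to0$. $\square$

### 4.3 Proof of Corollary 4

We have $r\ge r_\alpha\ge k$, and the case $r=k$ follows from (7). Otherwise let $\Delta=\Gamma_k/k$. By (4), $\sum_{i>m}p_i\le e(k/m)^{1/\Delta}$ for $m\ge k$.

Put $n_0=0$ and $n_j=\lceil ke^{\Delta j}\rceil$ for $j\ge1$. The indices in $(n_j,n_{j+1}]$ have total mass at most $e^{1-j}$, and there are at most $2ke^{\Delta(j+1)}$ of them. For $\alpha_0=1-1/(4\Delta)$, concavity gives

$$\sum_ip_i^{\alpha_0}\le(2k)^{1-\alpha_0}\sum_{j\ge0}e^{\alpha_0(1-j)+(j+1)/4}\le9(2k)^{1-\alpha_0}.$$

Hence $r_{\alpha_0}\le2k\,9^{4\Delta}$. If $\alpha\ge\alpha_0$, monotonicity of $r_\alpha$ gives $\log(e\varrho/k)\lesssim\Delta$. If $\alpha<\alpha_0$, then $1/(1-\alpha)<4\Delta$. In both cases Theorem 1 gives the lower bound.

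The identity matrix of size $\lceil\varrho\rceil$ has risk $O(k\log(e\varrho/k))$. For $\alpha<1$, also consider the design (13) with $q=\lceil2C_2/(1-\alpha)\rceil$ and $d$ large. Its risk is $O(k/(1-\alpha))$, and every $p_i$ is at least $e^{-C_2h/q}/d$. Therefore $r_\alpha\ge de^{-h/2}=\sqrt{dk/e}$, which exceeds $\varrho$ for large $d$. $\square$

### 4.4 Proof of Corollary 6

Let $\nu\le1$. By (7), we may assume $d/k$ is large. For $m=\lceil\sqrt{dk}\rceil$,

$$T(m)\ge m^{1-\nu}\sum_{m<i\le d}\frac1i,\qquad T(k_0)-T(m)\le m^{1-\nu}\sum_{k_0<i\le m}\frac1i.$$

Both sums equal $\frac12\log(d/k)+O(1)$. Hence $\tau_\Lambda(m)\gtrsim1$, and Theorem 1 applies.

Now let $a=\nu-1>0$. Choose $\Delta$, depending only on $a$, so large that $\Delta\ge4/a$, $e^{-a\Delta/2}\le a$, and $N/k\le e^{\Delta P/4}$ for every $P\ge1$. If $N>d$, condition (9) is trivial. Otherwise, for $m\ge ke^{\Delta P}$,

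$$\frac{T(m)}{N\lambda_N}\le\frac1a\Big(\frac Nm\Big)^a\le\frac1a\Big(\frac km\Big)^{3a/4}\le\Big(\frac km\Big)^{1/\Delta}.$$

Proposition 11 gives the required design. $\square$

### 4.5 Proof of Remark 3

For $m\ge2k$ we have $\tau_\Lambda(m)\le(d/k)^{-1/4}$, which gives $\Gamma_k\le4k$.

Use the prior of Section 3.2 with $A=M$, $k'=k$ and $m'=m=\lfloor d/2\rfloor$. By (8), its covariance is at most $(2k/d)MM^\top$. Given $R>R_k^{\rm G}(M)$, set $\gamma=400R/k$. The observation $Y_\gamma=\sqrt\gamma\mu+Z$ then permits distortion $k/400$. Lemma 8 and the Gaussian maximum entropy bound give

$$\frac k2\log\frac mk-5k\le I(\mu;Y_\gamma)\le k\log\big(1+2\gamma(d/k)^{1/4}\big)+\gamma k\le\frac k4\log\frac dk+3\gamma k.$$

For large $d/k$, this implies $R\gtrsim k\log(d/k)$. $\square$
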